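# The adaptivity gap of the blackjack knapsack problem with Bernoulli sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the blackjack knapsack problem, items with deterministic values and independent random sizes are inserted one at a time, and an overflow forfeits the entire value. Levin and Vainer bounded the adaptivity gap by 8 for Bernoulli sizes and unit capacity. We study how far this bound can be improved, allowing sizes in $\{0,1\}$ and any integer capacity $B$.

For every $B\ge5$ we determine the gap exactly, by a formula in terms of the Poisson distribution. We also show that the largest gap over all capacities is $1.57822\ldots$, and that it occurs at $B=5$. For $B=1$ the gap lies between $3/2$ and $3\sqrt2/e<1.561$, and it equals $3/2$ if the adaptive policy never risks an overflow. All upper bounds are achieved by one polynomial-time non-adaptive policy. Finally, we show that the gap is at least $2-1/e$ if the non-zero size may depend on the item.

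*Keywords:* Knapsack problem, Benefit of adaptivity, Poisson approximation

## 1. Introduction

The knapsack problem asks for a most valuable set of items whose total size respects a given capacity. In its stochastic variants the size of an item becomes known only upon insertion, and the model must specify the cost of an overflow. Levin and Vainer [8] studied the rule of the card game Blackjack, under which everything is lost. We consider their problem with Bernoulli sizes.

**Definition 1.** An instance of the BERNOULLI BLACKJACK KNAPSACK PROBLEM consists of an integer capacity $B\ge1$ and finitely many items. Item $i$ has a value $v_i\ge0$ and a size $S_i\in\{0,1\}$ with $P(S_i=1)=p_i$. The sizes are independent. A policy inserts items one at a time and may stop at any stage. It gains the total value of the inserted items if their total size is at most $B$, and gains zero otherwise.

Equivalently, the capacity is one and every size is either $0$ or a common number $s\le1$, with $B=\lfloor1/s\rfloor$. The Bernoulli case of [8] is $B=1$.

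An adaptive policy observes the size of each inserted item, whereas a non-adaptive policy is a fixed set of items. Let $ADAPT$ denote the optimal expected value of an adaptive policy.

**Definition 2.** The *adaptivity gap* $G_B$ is the supremum, over instances with capacity $B$, of the ratio between $ADAPT$ and the optimal expected value of a non-adaptive policy.

**Notation.** For a set $T$ of items, $v(T)$, $p(T)$ and $S(T)$ are the sums of $v_i$, $p_i$ and $S_i$ over $T$. We call $p(T)$ the *mass* of $T$. Let
$$\pi_k(x)=e^{-x}\frac{x^k}{k!},\qquad F_k(x)=\sum_{i=0}^k\pi_i(x).$$
The function $F_k$ is log-concave, and $F_k'=-\pi_k$. Define
$$c_B=\max_{x\ge0}\,xF_B(x),\qquad A_B=BF_B(1)+\pi_B(1).$$

**Related work.** Adaptivity gaps were introduced by Dean, Goemans and Vondrák [4]. We use their greedy order, and Lemma 5 refines their martingale bound on adaptive policies.

For the blackjack problem, Levin and Vainer [8] proved upper bounds of $11.66$ for arbitrary sizes and $8$ for Bernoulli sizes, and a tight bound of $3/2$ for two items. A bound of $9.5$ for arbitrary sizes follows from [4]. Fu, Li and Xu [6] gave an adaptive approximation scheme that enlarges the capacity. Barak and Talgam-Cohen [2] showed that the gap for arbitrary sizes is between $2$ and $8.47$. Their lower bound uses perturbed sizes, so it does not apply to Definition 1. We know of no earlier improvement of the bound 8. Epstein and Ma [5] study a related selection problem in which the overflow penalty is linear.

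**Our results.**

**Theorem 3.** *For the problem of Definition 1 the following hold.*

1. *$G_B\ge A_B/c_B$ for every $B$, with equality for every $B\ge5$.*
2. *$G_B\le1.5781$ for $B=2,3,4$.*
3. *$3/2\le G_1\le3\sqrt2/e$. If the adaptive policy is required to overflow with probability zero, then the gap for $B=1$ is exactly $3/2$.*
4. *$\sup_BG_B=G_5=\dfrac{1631}{120\,e\,c_5}=1.57822\ldots$*

*All the upper bounds are achieved by a non-adaptive policy that is computable in polynomial time.*

| $B$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| lower bound | 1.5 | 1.475 | 1.546 | 1.572 | 1.5782… | 1.5739… | 1.5653… |
| upper bound | 1.561 | 1.5781 | 1.5781 | 1.5781 | same | same | same |

Thus the bound 8 can be lowered to $1.561$, but not below $3/2$. The gap is not monotone in the capacity: it peaks at $B=5$ and tends to 1 as $B\to\infty$. We do not determine $G_1,\dots,G_4$ exactly.

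Section 2 gives the lower bound, and Section 3 bounds adaptive policies. Section 4 presents the non-adaptive policy, which Sections 5–7 analyze. Section 8 treats item-dependent sizes.

## 2. A lower bound on the adaptivity gap

Let $\Gamma_k$ be a sum of $k$ independent exponential variables of mean one. Let $f(x)=e^{x-1}$ for $0\le x\le1$ and $f(x)=x$ for $x\ge1$. Splitting the integral at 1 gives
$$E(f(\Gamma_B))=\pi_B(1)+BF_B(1)=A_B .$$
Since $f(x)\ge x$, we have $A_B\ge B$.

**Lemma 4.** *$G_B\ge A_B/c_B$ for every $B$, and $G_1\ge3/2$.*

**Proof.** Take $k^2$ items with $v_i=p_i=1/k$, and let $k\to\infty$.

A set $T$ of mass $x$ has expected value $xP(S(T)\le B)$. This tends to $xF_B(x)$ uniformly for bounded $x$, and it is always at most $x2^BE(2^{-S(T)})\le x2^Be^{-x/2}$. Hence the optimal non-adaptive value tends to $c_B$.

The adaptive policy inserts items until the knapsack is exactly full or no items remain. The value $x$ collected by then converges in distribution to $\Gamma_B$. If $x\ge1$, the policy stops. Otherwise it continues until the value is 1, which succeeds with probability $(1-1/k)^{k(1-x)}\to e^{x-1}$. By Fatou's lemma, $\liminf ADAPT\ge E(f(\Gamma_B))=A_B$.

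For $B=1$, the two-item bound of [8] is attained by $v_1=v_2=1$, $p_1=1/2$ and $p_2=1$. Every non-empty set has expected value 1. Inserting item 1, and then item 2 if $S_1=0$, gains $3/2$ and never overflows. □

For $B=1$, the instance with identical small items is Example 1 of [2]. Its optimal adaptive value is stated there as $1+1/e$ in the limit. Lemmas 4 and 5 give $A_1=3/e$ instead.

## 3. Bounding the optimal adaptive policy

Define $W_{-1}=0$, $W_0=f$ and $W_k(x)=E(f(x+\Gamma_k))$. For $k\ge0$, the function $W_k$ is convex, non-decreasing and 1-Lipschitz, and $W_k(x)\ge x$.

**Lemma 5.** *Let $y=\sum_i(v_i-p_i)^+$. Then $ADAPT\le W_B(y)\le y+A_B$.*

**Proof.** We claim that for $k\ge0$, $x\ge0$ and $p\in[0,1]$,
$$pW_{k-1}(x+p)+(1-p)W_k(x+p)\le W_k(x).\tag{1}$$
For $k=0$ this holds because $\ln f$ is 1-Lipschitz and $(1-p)e^p\le1$.

For $k\ge1$, let $\xi$ be exponential of mean one. Let $\zeta$ equal $p$ with probability $p$, and $p+\xi$ otherwise. The two sides of (1) are $E(W_{k-1}(x+\zeta))$ and $E(W_{k-1}(x+\xi))$. Both variables have mean one. Moreover, $E((\zeta-z)^+)$ equals $1-z$ for $0\le z\le p$ and $(1-p)e^{p-z}$ for $z\ge p$. In both cases it is at most $e^{-z}=E((\xi-z)^+)$. So $\zeta$ is smaller than $\xi$ in the convex order, and (1) follows.

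Consider a policy that stops upon overflow, and let $T$ be its current set. By (1), $W_{B-S(T)}(y+p(T))$ is a supermartingale. Since $v(T)\le y+p(T)$, its final value is at least the gain of the policy. Thus $ADAPT\le W_B(y)$. Finally, $W_B(y)\le y+W_B(0)=y+A_B$. □

## 4. The non-adaptive policy

Discard the items of value zero. Sort the others by non-increasing $v_i/p_i$, placing items with $p_i=0$ first. A *candidate* is a prefix of this order, possibly empty, together with at most one further item.

The policy computes the expected value of every candidate by dynamic programming and chooses the best one. This takes polynomial time. We denote the resulting expected value by $ALG$.

We first compare the probability that a set fits with a Poisson probability. Define
$$g(u,b)=(1-b)F_B(u)+bF_{B-1}(u)=F_B(u)-b\pi_B(u).$$
Part (ii) of the next lemma is classical [7,1], and part (i) is a mode estimate in the spirit of [3,9]. We include the proofs because part (iii) uses the same argument.

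**Lemma 6.** *Let $N$ be a sum of independent Bernoulli variables whose parameters are at most $b\le1$, and let $u=E(N)$.*

(i) *If $u+b\le B$, then $P(N=B)\le P(N=B-1)$.*

(ii) *If $u\le B$, then $P(N\le B)\ge F_B(u)$.*

(iii) *Let $B\ge2$, and let $Z$ be an independent Bernoulli variable with parameter $b$. If $u\le B-1$ or $u+2b\le B$, then $P(N+Z\le B)\ge g(u,b)$.*

**Proof.** (i) By continuity we may assume $0<b<1$. Let $p_i$ be the parameters, let $q_i=1-p_i$, and let $N_i$ be the sum without its $i$th term. Put $D_i(k)=P(N_i=k-1)-P(N_i=k)$. Conditioning on each term gives
$$(k-u)P(N=k)=\sum_ip_iq_iD_i(k).\tag{2}$$
Suppose that $P(N=B)>P(N=B-1)$. This means that $q_iD_i(B)+p_iD_i(B-1)<0$ for every $i$. The distribution of $N_i$ is unimodal [3], so $D_i(B-1)>0$ would force $D_i(B)\ge0$. Hence $D_i(B-1)\le0$. Applying (2) twice, we get
$$(B-u)P(N=B)\le-\sum_ip_i^2D_i(B-1)\le\frac b{1-b}\,(u-B+1)\,P(N=B-1).$$
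Since $B-u\ge b$, this gives $P(N=B)\le P(N=B-1)$, a contradiction.

(ii) Let $q$ be the largest parameter, and let $Y$ be the sum of the other terms. Replace the term with parameter $q$ by two terms with parameter $q/2$. This decreases $P(N\le B)$ by
$$\frac{q^2}{4}\big(P(Y=B-1)-P(Y=B)\big),$$
which is non-negative by (i), as $E(Y)+q\le B$. Repeating this step makes $N$ converge to a Poisson variable of mean $u$.

(iii) If $u\le B-1$, condition on $Z$ and apply (ii) with $B$ and with $B-1$. If $u+2b\le B$, split the terms of $N$ as above, now including $Z$ in $Y$. Part (i) applies at each step because $E(Y)+b\le u+2b\le B$. □

The next lemma bounds the cost of rounding one item. For $s\ge\delta\ge0$, let
$$h(s,\delta)=\tfrac12\Big(s+\sqrt{s^2-\delta^2}\Big).$$
This function is jointly concave and non-increasing in $\delta$. It satisfies $\partial h/\partial s\ge1$ and $s=h+\delta^2/(4h)$.

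**Lemma 7.** *Let $T$ and $T\cup\{l\}$ be candidates of values at least $\alpha>0$ and $\alpha+\delta'$, respectively, where $l\notin T$. Let $x\in[0,1]$ and $s=\alpha+x\delta'$, and suppose that $0\le\delta'\le\delta\le s$. Let $Z$ be an independent Bernoulli variable with parameter $xp_l$. Then*
$$ALG\ge P(S(T)+Z\le B)\cdot h(s,\delta).$$

**Proof.** The probability in the statement equals $(1-x)P(S(T)\le B)+xP(S(T\cup\{l\})\le B)$. It is therefore at most
$$ALG\cdot\Big(\frac{1-x}\alpha+\frac x{\alpha+\delta'}\Big).$$
Put $z=\alpha+(1-x)\delta'$. The reciprocal of the bracket is
$$\frac{\alpha(\alpha+\delta')}z=\frac s2+\frac z4+\frac{s^2-\delta'^2}{4z}\ge h(s,\delta')\ge h(s,\delta).\qquad\square$$

**The critical item.** In each of the next three sections we fix a number $t\in[1,B]$. If the mass of all the items is at most $t$, then Lemma 6(ii) gives $ALG\ge F_B(t)\cdot ADAPT$. For each of our choices of $t$, this already implies the claimed bound.

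Otherwise we use the following notation.

- $H$ is the longest prefix of mass at most $t$, and $a=p(H)$. Note that $a>0$.
- $j$ is the next item, and $K=H\cup\{j\}$. Thus $p(K)>t$.
- $b=\max_{i\in K}p_i$.

We scale the values so that $v_j=p_j$. Then the quantity $y$ of Lemma 5 satisfies $v(H)=y+a$ and $v(K)=y+p(K)$.

**Lemma 8.** (i) *$ALG\ge F_B(t)\,h(t+y,b)$.*

(ii) *Let $B\ge2$, $\bar a\ge a$ and $\nu=1+y/\bar a$. Suppose that $1\le u<p(K)-b$, and that $u\le B-1$ or $u+2b\le B$. Then*
$$ALG\ge g(u,b)\,h(b+\nu u,\nu b).$$

**Proof.** (i) Apply Lemma 7 to $H$ and $K$ with $x=(t-a)/p_j$, and use Lemma 6(ii).

(ii) Choose $i^*\in K$ with $p_{i^*}=b$, and list $K\setminus\{i^*\}$ in the sorted order. The list has mass $p(K)-b\le a$.

The excesses $v_i-p_i$ are non-negative on $K$, and they sum to $y$. A prefix $L$ of the list carries at least the fraction $p(L)/(p(K)-b)$ of the excess of the list. Hence
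$$v(L\cup\{i^*\})\ge b+\nu p(L).$$
Take the longest prefix $L$ with $p(L)\le u$, and let $l$ be the next item of the list. Apply Lemma 7 with $T=L\cup\{i^*\}$, $\alpha=b+\nu p(L)$, $\delta'=\nu p_l$ and $x=(u-p(L))/p_l$. Lemma 6(iii) bounds the probability. □

Part (i) loses a term of order $b^2$ to rounding. Part (ii) always inserts the item with the largest parameter. That item is less variable than a Poisson variable of the same mean, which gains a term of the same order. We next show that for $B\ge5$ and small $y$ the gain exceeds the loss.

## 5. Capacities of at least five

Let $t=t_B$ maximize $xF_B(x)$, and put $d=B-t$. The derivative of $xF_B(x)$ is $\pi_B(x)(\psi_B(x)-x)$, where
$$\psi_B(x)=\sum_{k=0}^B\frac{B(B-1)\cdots(B-k+1)}{x^k}.$$
This function decreases in $x$ and increases in $B$. So $t_B$ is the unique solution of $\psi_B(x)=x$, it increases with $B$, and $F_B(t)=t\pi_B(t)$.

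**Lemma 9.** *We have $4.349<t_5<4.35$. For $B\ge6$ we have $t>5$ and $0.9\le d\le t-1$.*

**Proof.** Direct evaluation of $\psi_B$ gives the bounds on $t_5$, as well as $5<t_6<5.1$ and $t_7<6$.

For $B\ge8$ put $n=B-1$. For $k\ge2$, the $k$th term of $\psi_B(n)$ is at most $\frac{n+1}n\cdot\frac{n-k+2}n$. Therefore
$$\psi_B(n)\le1+\frac{(n+1)(n+3)}{2n}\le n,$$
and so $d\ge1$.

At $x=(B+1)/2$, the terms with $k\le x$ are at least one, so $\psi_B(x)>x$. Thus $t>(B+1)/2$, which gives $d\le t-1$. □

**Theorem 10.** *For $B\ge5$, $ADAPT\le(A_B/c_B)\cdot ALG$.*

**Proof.** Write $F=F_B(t)$ and $\Lambda=t+yt/B$. Since $A_B\ge B$, we have $F\Lambda\ge(c_B/A_B)(y+A_B)$. By Lemma 5, it suffices to show that $ALG\ge F\Lambda$. Put
$$\omega=\frac B{dt}=\frac1d+\frac1t.$$
By Lemma 9, $\omega<1.77$.

*Case 1: $y\ge\omega b^2/4$.* Then $t+y=\Lambda+yd/B\ge\Lambda+b^2/(4\Lambda)$. The map $z\mapsto z+b^2/(4z)$ increases for $z\ge b/2$, so $h(t+y,b)\ge\Lambda$. Lemma 8(i) completes this case.

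*Case 2: $y<\omega b^2/4$.* We apply Lemma 8(ii) with $u=t-b$ and $\bar a=t$. This is allowed because $d>1/2$ implies that $b\ge1-d$ or $b\le d$.

Put $s=b+\nu u=\Lambda-y(b/t-d/B)$ and $h=h(s,\nu b)$. Since $s\ge t$ and $s\pm\nu b\ge t\pm b$, we have
$$h\ge h(t,b)\ge h(t,1)\ge0.986\,t.$$

Next we bound $g(t-b,b)$. Differentiation gives
$$\frac{d}{d\beta}\,g(t-\beta,\beta)=\frac{\beta(d+\beta)}B\,\pi_{B-1}(t-\beta).$$
We have $\pi_{B-1}(t)/B=F/t^2$. For $0\le\beta\le1$, we also have
$$\frac{\pi_{B-1}(t-\beta)}{\pi_{B-1}(t)}=e^\beta\Big(1-\frac\beta t\Big)^{B-1}\ge e^{\beta-(B-1)\beta/(t-1)}\ge\eta:=e^{-d/(t-1)}.$$
Integrating, we get $g(t-b,b)\ge F(1+\varepsilon)$, where $\varepsilon=\eta b^2(d/2+b/3)/t^2$.

It remains to prove that $(1+\varepsilon)h\ge\Lambda$. Since $h=s-\nu^2b^2/(4h)$, this is equivalent to
$$\varepsilon h\ge\frac{\nu^2b^2}{4h}+y\Big(\frac bt-\frac dB\Big).$$
Multiply by $t/b^2$. The last term becomes at most $(\omega b-1)^+/4\le(\omega-1)^+b/4$. Also $\nu\le1+0.102\,b^2$, so $\nu^2t/(4h)\le0.254+0.055\,b$. It therefore suffices that
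$$0.986\,\eta\Big(\frac d2+\frac b3\Big)\ge0.254+\Big(0.055+\frac{(\omega-1)^+}4\Big)b.\tag{3}$$
Lemma 9 gives the following bounds, which prove (3) in all cases.

| Case | $d\ge$ | $\eta\ge$ | $\omega\le$ | left side $\ge$ | right side $\le$ |
|---|---|---|---|---|---|
| $B=5$ | 0.65 | 0.82 | 1.77 | $0.262+0.269b$ | $0.254+0.248b$ |
| $B\ge6$, $d\le2$ | 0.9 | 0.6 | 1.32 | $0.266+0.197b$ | $0.254+0.135b$ |
| $B\ge6$, $d>2$ | 2 | $1/e$ | 1 | $0.362+0.120b$ | $0.254+0.055b$ |

□

Together with Lemma 4, this proves part 1 of Theorem 3. In particular, $A_5=1631/(120e)$ and $c_5=3.16818\ldots$ give $G_5=1.57822\ldots$. The law of large numbers gives $c_B/B\to1$, and hence $G_B\to1$.

**Corollary 11.** *$G_B<1.575$ for every $B\ge6$.*

**Proof.** Let $\theta=5/6$. Then
$$F_{B+1}(\theta(B+1))-F_B(\theta B)=\theta\,\pi_B(\theta(B+1))-\int_{\theta B}^{\theta(B+1)}\pi_B(x)\,dx\ge0,$$
because $\pi_B$ increases on $[0,B]$ and $\theta(B+1)\le B$. Hence $c_B\ge\theta F_6(5)\,B>0.635B$ for $B\ge6$. On the other hand, $A_B\le B+\pi_B(1)<1.0001B$. □

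## 6. Capacities two, three and four

Here we use concavity to reduce the analysis to finitely many evaluations of explicit functions. The tabulated ratios are upper bounds. They use $A_2=11/(2e)$, $A_3=49/(6e)$ and $A_4=87/(8e)$.

**Theorem 12.** *For $B\in\{2,3,4\}$, $ADAPT\le\gamma\cdot ALG$, where $\gamma=1.5781$.*

**Proof.** We show that $\gamma\cdot ALG\ge y+A_B$. Choose the parameters $t,a_0,a_1,b_0,y_1$ from the following table, in which
$$R_0(m)=\frac{A_B}{mF_B(m)},\qquad R_1(y,b)=\frac{y+A_B}{F_B(t)\,h(t+y,b)}.$$

| $B$ | $t$ | $a_0$ | $a_1$ | $b_0$ | $y_1$ | $R_0(a_0)$ | $R_0(a_1)$ | $R_1(0,b_0)$ | $R_1(y_1,1)$ |
|---|---|---|---|---|---|---|---|---|---|
| 2 | 2 | 1.7 | 2 | 0.88 | 0.25 | 1.5718 | 1.4951 | 1.5755 | 1.5753 |
| 3 | 2.8 | 2.55 | 3 | 0.72 | 0.4 | 1.5776 | 1.5473 | 1.5773 | 1.5771 |
| 4 | 3.64 | 3.45 | 3.8 | 0.41 | 0.59 | 1.5781 | 1.5765 | 1.5780 | 1.5755 |

In each row, $F_B(t)\ge F_B(a_1)>0.64>1/\gamma$.

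*Step 1.* Suppose that $H$ or $K$ has mass $m\in[a_0,a_1]$. Then $ALG\ge(y+m)F_B(m)$. Since $mF_B(m)$ is log-concave, the table gives $R_0(m)\le\gamma$, and we are done. So we may assume that $a<a_0$ and $p(K)>a_1$.

*Step 2.* The function $\gamma F_B(t)h(t+y,b)-y$ is concave, non-decreasing in $y$ and non-increasing in $b$. Put $\bar y(b)=y_1(b-b_0)/(1-b_0)$. The last two columns imply that $R_1(y,b)\le\gamma$ whenever $b\le b_0$ or $y\ge\bar y(b)$. Lemma 8(i) handles these cases.

*Step 3.* It remains to treat $b_0\le b\le1$ and $0\le y\le\bar y(b)$. Apply Lemma 8(ii) with $\bar a=a_0$ and with $u$ taken from the next table. In every row, $1\le u\le\min\{B-1,a_1-b\}$. Since $\nu b\le b+\nu-1$, we obtain
$$ALG\ge\ell(y,b):=g(u,b)\,h(b+\nu u,\;b+\nu-1),\qquad\nu=1+y/a_0.$$

The first factor is positive, affine and non-increasing in $b$. The second factor is concave, because its arguments are affine in $(y,b)$. It is also non-decreasing in $y$ and in $b$, because its first argument and the sum and difference of its arguments are. Hence $\ell$ is concave along every segment on which $y$ and $b$ are both non-decreasing.

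Let $R_2=(y+A_B)/\ell$. For $b\in[b',b'']$ it therefore suffices to check $R_2\le\gamma$ at the corners of the region. Concavity extends the inequality first to the edges $y=0$ and $y=\bar y(b)$, and then to the points between them.

| $B$ | $[b',b'']$ | $u$ | $R_2(0,b')$ | $R_2(\bar y(b'),b')$ | $R_2(0,b'')$ | $R_2(\bar y(b''),b'')$ |
|---|---|---|---|---|---|---|
| 2 | [0.88, 1] | 1 | 1.5079 | 1.5079 | 1.4738 | 1.5598 |
| 3 | [0.72, 1] | 1.8 | 1.5699 | 1.5699 | 1.5187 | 1.5691 |
| 4 | [0.41, 0.75] | 3 | 1.5777 | 1.5777 | 1.5637 | 1.5742 |
| 4 | [0.75, 1] | 2.7 | 1.5622 | 1.5756 | 1.5429 | 1.5766 |

All entries are below $\gamma$. □

## 7. Unit capacity

In this section $B=t=1$.

**Lemma 13.** *If $y\le0.72$, then $ALG\ge n(y):=\frac12\big(y+\sqrt{y^2+2}\big)$. For every $y$, $ALG\ge\frac23(1+y)$.*

**Proof.** For $y\ge0.72$, Lemma 8(i) gives $ALG\ge\frac2e\,h(1+y,1)\ge\frac23(1+y)$. Indeed, $h(s,1)/s$ is increasing, and the inequality holds at $s=1.72$.

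Now let $y\le0.72$ and $r=1/n(y)$. Then $r\in[0.86,\sqrt2]$ and $ry=1-r^2/2$. Thus
$$r(1+y)=\tfrac32-\tfrac12(r-1)^2\in\big[\sqrt2,\tfrac32\big],$$
so the first claim implies the second.

Multiply all values by $r$. Then $v(H)=X:=1-r^2/2+ra$ and $v_j=rp_j$. Suppose that each of the candidates $H$, $K$ and $\{j\}$ has expected value below 1. Put $z=P(S(H)\ge2)$ and $P_1=P(S(H)=1)$, and define the concave function
$$\varphi(x)=(X+rx)(1-z-xP_1).$$
Then $X(1-z)<1$, $\varphi(p_j)<1$ and $1-a<p_j<1/r$. We reach a contradiction by showing that $\varphi\ge1$ at both $1-a$ and $1/r$.

By Lemma 6(ii), $\varphi(1-a)\ge r(1+y)F_1(1)\ge2\sqrt2/e>1$.

For the other endpoint, $a=E(S(H))\ge P_1+2z$ gives
$$1-z-\frac{P_1}r\ge\frac12-\frac{X-1}{r^2}+z\Big(\frac2r-1\Big).$$
Hence $\varphi(1/r)\ge1$ provided that
$$z\Big(\frac2r-1\Big)\ge(X-1)\Big(\frac1{r^2}-\frac1{2(X+1)}\Big).$$
If $X\le1$, the right side is non-positive. If $X>1$, then $z>(X-1)/X$, and it suffices that
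$$\frac{2r-r^2}X+\frac{r^2}{2(X+1)}\ge1.\tag{4}$$

Let $X_0$ be $1.175$, $1.25$ or $1.36$, according as $r$ lies in $[0.86,1]$, $[1,1.2]$ or $[1.2,\sqrt2]$. The left side of (4) is decreasing in $X$ and concave in $r$. At $X=X_0$ it exceeds $1.004$ at both ends of each range. So it is enough to show that $X\le X_0$.

In the third range, $X<1/(1-z)\le1/F_1(1)=e/2<X_0$.

In the first two ranges, define $a^*$ by $1-r^2/2+ra^*=X_0$. Then $a^*\le0.675$ and $a^*\le0.81$, respectively, and in both cases $X_0F_1(a^*)>1$. The log-concave function $m\mapsto(1-r^2/2+rm)F_1(m)$ exceeds 1 at $m=a^*$ and at $m=1$, and hence between them. At $m=a\le1$ it is at most $X(1-z)<1$. Therefore $a<a^*$, that is, $X<X_0$. □

**Theorem 14.** *For $B=1$, $ADAPT\le(3\sqrt2/e)\cdot ALG$. Moreover, every policy that overflows with probability zero has expected value at most $\frac32\,ALG$.*

**Proof.** Integration gives $W_1(y)=e^{y-1}(3-y)$ for $y\le1$. On $[0,1]$, the logarithmic derivative of $W_1(y)/n(y)$ is
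$$\frac{2-y}{3-y}-\frac1{\sqrt{y^2+2}}.$$
It is non-positive, because $(2-y)^2(y^2+2)\le(2-y)(4-y^2)\le4(2-y)\le(3-y)^2$. Hence for $y\le0.72$, Lemmas 5 and 13 bound $ADAPT/ALG$ by $W_1(0)/n(0)=3\sqrt2/e$.

For $y\ge0.72$ we have $W_1(y)-y\le W_1(0.72)-0.72<1.004$, so the ratio is at most $1.506$.

Finally, let $T$ be the set inserted by a policy that never overflows. The decision to insert item $i$ is independent of $S_i$, so $E(p(T))=E(S(T))\le1$. The expected value of the policy is thus at most $y+1\le\frac32ALG$. □

Lemma 4 and Theorems 12 and 14 give parts 2 and 3 of Theorem 3. Part 4 follows from these and Corollary 11.

## 8. Item-dependent sizes

We show that Theorem 3 needs the non-zero size to be common to all items. As in the lower bounds of [2], small observed sizes tell the adaptive policy which large item will fit.

**Proposition 15.** *For every $n$ there is an instance with capacity one, and with independent sizes $S_i\in\{0,s_i\}$ where $s_i\le1$, whose adaptivity gap is at least $2-(n/(n+1))^n$. This exceeds $G_5$ for $n\ge4$, and it tends to $2-1/e>1.632$.*

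**Proof.** Let $q=n/(n+1)$. The instance has two kinds of items.

- For $i=1,\dots,n$, small item $i$ has value $1/n$. Its size is $0$ with probability $q$, and $4^{i-n-1}$ otherwise.
- For $k=0,\dots,n-1$, large item $k$ has value $1-k/n$ and deterministic size $1-2\cdot4^{k-n-1}$.

All the small items fit together, and no two large items do. Large item $k$ fits with a set of small items if and only if all those of index above $k$ have size zero.

A set without a large item has value at most 1. A set with large item $k$ and with $l$ small items of index above $k$ has expected value at most $(1+l/n)q^l\le1$. So every non-adaptive policy gains at most 1.

The adaptive policy inserts all the small items. Let $k$ be the largest index of a small item with non-zero size, or $k=0$ if there is none. If $k<n$, the policy adds large item $k$. Its expected value is
$$1+\frac1nE(n-k)=1+\frac1n\sum_{l=1}^nq^l=2-q^n.\qquad\square$$

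## References

[1] T.W. Anderson, S.M. Samuels, Some inequalities among binomial and Poisson probabilities, in: Proc. Fifth Berkeley Symposium on Mathematical Statistics and Probability, vol. 1, 1967, pp. 1–12.

[2] Z. Barak, I. Talgam-Cohen, Stochastic knapsack: semi-adaptivity gaps and improved approximation, arXiv:2602.24042, 2026.

[3] J.N. Darroch, On the distribution of the number of successes in independent trials, Ann. Math. Statist. 35 (1964) 1317–1321.

[4] B.C. Dean, M.X. Goemans, J. Vondrák, Approximating the stochastic knapsack problem: the benefit of adaptivity, Math. Oper. Res. 33 (2008) 945–964.

[5] B. Epstein, W. Ma, Selection and ordering policies for hiring pipelines via linear programming, arXiv:2210.04059, 2022.

[6] H. Fu, J. Li, P. Xu, A PTAS for a class of stochastic dynamic programs, in: Proc. ICALP 2018, LIPIcs 107, article 56.

[7] W. Hoeffding, On the distribution of the number of successes in independent trials, Ann. Math. Statist. 27 (1956) 713–721.

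[8] A. Levin, A. Vainer, Adaptivity in the stochastic blackjack knapsack problem, Theoret. Comput. Sci. 516 (2014) 121–126.

[9] S.M. Samuels, On the number of successes in independent trials, Ann. Math. Statist. 36 (1965) 1272–1278.
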